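\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{itemsep=0pt,topsep=.6ex,leftmargin=5ex}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\cons}{cons}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp and Linear Rates for Coordinate Minimization of Convex Piecewise-Affine Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Max-sum diffusion is an instance of a version of coordinate minimization that applies to any pointwise maximum of affine functions. Werner showed that this algorithm drives the violation of a local consistency condition to zero. Vor\'a\v cek and Werner showed that it reaches precision $\epsilon$ in $O(1/\epsilon)$ cycles, with a constant exponential in the number of affine functions. We improve these results in two ways. First, the violations in all cycles sum to at most $3(1+\kappa)^r$ times the decrease of the objective, where $\kappa$ is a ratio of coefficients and $r$ is at most the rank of the coefficient matrix. This constant is optimal up to a factor of four. Second, we characterize the functions on which convergence is linear, uniformly on sublevel sets. On every other function that is bounded from below, the worst-case violation after $k$ cycles is $\Omega(1/k)$. In particular, if the algorithm approaches the global minimum from every initial point, then it does so at a linear rate.
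\end{abstract}

\section{Introduction}

{\em Coordinate minimization\/} improves a point by optimizing one variable at a time. On a non-differentiable convex function it can stall away from the minimum. It is nevertheless widely used for the dual LP relaxation of discrete energy minimization, under the name {\em convergent message passing\/}. Max-sum diffusion \cite{Schlesinger11,Werner07} and TRW-S \cite{Kolmogorov06} are two such algorithms.

Werner \cite{Werner17} extended max-sum diffusion to an arbitrary maximum of $m$ affine functions of $n$ variables. His {\em unique rule\/} disregards, in each iteration, the affine functions that are constant in the current variable. Its fixed points satisfy a local consistency condition, the {\em sign relaxation\/} of global optimality. The main theorem of \cite{Werner17}, which builds on \cite{Schlesinger11}, says that a measure $e$ of the violation of this condition tends to zero, under an assumption that keeps the values of the affine functions bounded. It gives no rate, and neither does its extension to block-coordinate methods \cite{Werner20}.

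The strongest subsequent result we know of is due to Vor\'a\v cek and Werner \cite{Voracek24}. They proved that bounded iterates converge to a fixed point, and that a cycle with all steps smaller than $\epsilon$ occurs within $O(1/\epsilon)$ cycles. The constant given by their proof grows as $(1+a_{\max}/a_{\min})^m$, where $a_{\min}$ and $a_{\max}$ are the least and greatest magnitudes of a non-zero coefficient. Linear rates are known for convergent iterations of {\em nonexpansive\/} piecewise-affine maps \cite{Lins22}, but the unique rule need not be nonexpansive in any norm (Example~\ref{ex:unstable}).

We ask what the true worst-case rate is, and when the rate is linear.

For the first question, we show that the sum of $e$ over all cycles is at most $3(1+\kappa)^r$ times the total decrease of the objective (Theorem~\ref{th:sum}). Here $\kappa\le a_{\max}/a_{\min}$, and $r\le\min\{m,n\}$ depends only on the positions of the zero coefficients. The number $3$ cannot be replaced by anything smaller than $3/4$ (Theorem~\ref{th:lower}).

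For the second question, we prove a dichotomy (Theorem~\ref{th:dichotomy}). Either $e$ and the objective converge linearly, uniformly on sublevel sets, or the worst-case value of $e$ after $k$ cycles is $\Omega(1/k)$ and the objective has no uniform rate at all. The second case occurs exactly when the algorithm can diverge on the directional derivative of the objective at some locally consistent point. It follows that $O(\log(1/\epsilon))$ cycles suffice whenever local consistency implies optimality (Theorem~\ref{th:exact}), as it does for max-sum diffusion on acyclic and supermodular problems. We also characterize uniform linear convergence of the iterates (Theorem~\ref{th:iterates}).

The proofs use several earlier ideas. The analysis in \cite{Voracek24} rests on a geometrically weighted sum of the sorted values of the affine functions, a device also used for consensus systems \cite{Hendrickx13}. We replace the $m$ sorted values by $r$ thresholds and cut these off at a moving level. Deriving a linear rate from an error bound is standard \cite{Luo93}; the work here is to decide when an error bound holds. One step of this combines homogeneity with compactness, as is done in \cite[Theorem~4.2]{Lins22}.

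\section{Sign Consistency and the Unique Rule}

We recall the setting of \cite{Werner17}. Write $[m]=\{1,\ldots,m\}$. For a vector $y$, let $\max y$ be its greatest component, $\argmax y$ the set of indices attaining it, and
\[
\osc y=\max y-\min y, \qquad I(y,z)=\{\,i\mid y_i\ge z\,\}.
\]
The all-ones vector is $\one$ and $\|\cdot\|$ is the maximum norm. The objective is
\[
f(x)=\max(Ax+b),
\]
where $b\in\R^m$ and $A=(a_{ij})\in\R^{m\times n}$ has rows $a_1^T,\ldots,a_m^T$ and columns $a^1,\ldots,a^n$. We work with the values $y=Ax+b$ rather than with $x$, and put
\[
Y=\{\,Ax+b\mid x\in\R^n\,\}, \qquad Y_z=\{\,y\in Y\mid \max y\le z\,\}.
\]

For $I\subseteq[m]$, let $J(I)$ be the set of columns $j$ such that $a_{ij}\ne0$ for some $i\in I$.

\begin{definition}
A set $I\subseteq[m]$ is {\em consistent\/} if for each $j\in J(I)$ there are $i,i'\in I$ with $a_{ij}>0>a_{i'j}$.
\end{definition}

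Unions of consistent sets are consistent, so each $I$ has a greatest consistent subset, $\cons I$. As in \cite{Werner17}, we assume throughout that $[m]$ is consistent. The sign relaxation of the condition $0\in\partial f(x)$ is $\cons\argmax y\ne\emptyset$. Its violation is
\begin{equation}
e(y)=\max y-\mu(y), \qquad\text{where}\quad
\mu(y)=\max_{I\ne\emptyset\ \text{consistent}}\ \min_{i\in I}y_i .
\label{eq:e}
\end{equation}
Thus $e(y)$ is the least $\epsilon\ge0$ for which $\cons I(y,\max y-\epsilon)\neq\emptyset$. The function $e$ is continuous.

For a non-zero column $j$, let
\[
\alpha_j^+(y)=\max_{i\mid a_{ij}>0}y_i,\qquad
\alpha_j^-(y)=\max_{i\mid a_{ij}<0}y_i,\qquad
\phi_j(y)=\max_{i\mid a_{ij}\ne0}y_i .
\]
Call $y$ {\em balanced in column\/} $j$ if $\alpha_j^+(y)=\alpha_j^-(y)$. An {\em iteration\/} of the unique rule replaces $y$ by $p_j(y)=y+sa^j$, where the {\em step\/} $s$ minimizes $\phi_j(y+sa^j)$. This step is the only one that balances column $j$, and it equals
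\begin{equation}
s=\min_{i\mid a_{ij}>0}\ \max_{i'\mid a_{i'j}<0}\ \frac{y_{i'}-y_i}{a_{ij}-a_{i'j}} .
\label{eq:step}
\end{equation}
For a zero column, $p_j$ is the identity, and we ignore such iterations. A {\em cycle\/} is the map $p=p_n\circ\cdots\circ p_1$, and a {\em fixed point\/} is a vector fixed by every $p_j$. By \eqref{eq:step}, $p$ is Lipschitz and
\begin{equation}
p(ty+c\one)=t\,p(y)+c\one \qquad (t\ge0,\ c\in\R).
\label{eq:hom}
\end{equation}
No iteration increases $\max y$. So we can define the limit value and the remaining decrease,
\[
v(y)=\lim_{k\to\infty}\max p^k(y)\in[-\infty,\infty), \qquad g(y)=\max y-v(y)\in[0,\infty].
\]

The main theorem of \cite{Werner17} states that $e(p^k(y))\to0$ provided that
\begin{equation}
0\in\rint\conv\{a_1,\ldots,a_m\}.
\label{eq:rint}
\end{equation}
Condition \eqref{eq:rint} means that $A^T\lambda=0$ for some $\lambda>0$. Then $\lambda^Ty$ is constant on $Y$, so $f$ is bounded from below and every set $Y_z$ is bounded.

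\section{The Worst-Case Rate}

The rate is governed by two parameters of $A$. The first is the {\em ratio\/} $\kappa$, the least number $\kappa\ge1$ such that
\[
|a_{ij}|\le\kappa|a_{i'j}| \quad\text{whenever}\quad a_{ij}a_{i'j}<0 .
\]
It equals $1$ for matrices with entries in $\{-1,0,1\}$. The second is a standard parameter of the zero pattern.

\begin{definition}
The {\em triangular rank\/} $r(I)$ of $I\subseteq[m]$ is the greatest length of a sequence of rows from $I$ in which each row is non-zero in some column where all the earlier rows are zero.
\end{definition}

The rows of such a sequence are linearly independent. Further on we write
\[
r=r([m])\le\rank A, \qquad B=(1+\kappa)^r .
\]

\begin{theorem}
\label{th:sum}
For every $y\in\R^m$,
\[
\sum_{k=0}^\infty e(p^k(y))\le 3(1+\kappa)^r\,g(y).
\]
In particular, if $y\in Y$ and $\Delta=\max y-\inf f$ is finite, then $e(p^k(y))\ge\epsilon$ holds for at most $3(1+\kappa)^r\Delta/\epsilon$ values of $k$.
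\end{theorem}

\begin{proof}
See Appendix~\ref{app:sum}.
\end{proof}

The proof needs only that each cycle visits every coordinate, so the order may vary and may contain repetitions. It also bounds the length of the trajectory.

\begin{proposition}
\label{th:length}
Let $A\neq0$, and let $N$ iterations with steps $s_1,\ldots,s_N$ lead from $y$ to $w$. Then $|s_1|+\cdots+|s_N|\le B\|y-w\|/a_{\min}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sum}.
\end{proof}

Hence bounded iterates have finite length and converge to a fixed point. This is the theorem of \cite{Voracek24}, with $r$ instead of $m$ in the exponent. The difference is large for max-marginal averaging on tree subproblems \cite[\S3.2]{Voracek24}. There $m$ counts the labelings of the subproblems while $n$ counts the messages, so a bound doubly exponential in the input size becomes singly exponential.

Next we show that Theorem~\ref{th:sum} is sharp, even under assumption \eqref{eq:rint}. The construction uses the mechanism of the example without a fixed point in \cite{Werner17}, slowed down by a triangular system.

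\begin{theorem}
\label{th:lower}
Let $n\ge3$, $\kappa\ge1$ and $0<\epsilon<\Delta$. There are a function $f$ of $n$ variables with ratio $\kappa$ and $r=n$, satisfying \eqref{eq:rint}, and a point $y\in Y$ with $\max y-\min f=\Delta$, such that
\[
e(p^k(y))=\epsilon \qquad\text{for all}\quad 0\le k\le\tfrac34(1+\kappa)^n(\Delta/\epsilon-1).
\]
\end{theorem}

\begin{proof}
Put $\beta=1+\kappa$ and $\xi=1+\kappa+\kappa^2$, and note that $\xi\ge\frac34\beta^2$. Consider first the matrix with $n+1$ rows and the following non-zero entries.
\begin{itemize}
\item Column $1$ has $1$ in row $n$ and $-\kappa$ in row $n+1$.
\item For $2\le j\le n-1$, column $j$ has $1$ in row $j$ and $-\kappa$ in rows $1,\ldots,j-1$. Column $n-1$ also has $1$ in rows $n$ and $n+1$.
\item Column $n$ has $1$ in row $1$, $-\kappa$ in row $n$, and $\kappa^2$ in row $n+1$.
\end{itemize}
The set of all rows is consistent. Every non-empty consistent set contains row $n+1$. Indeed, otherwise column $1$ excludes row $n$ too, and the least row $i$ of the set violates consistency in column $i$ if $i\ge2$, and in column $n$ if $i=1$. Therefore the vector $w=(-1,0,\ldots,0,-1,-\xi)$ has $e(w)=\xi$.

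We follow one cycle from $w$. Column $1$ has step $-\kappa$ and brings rows $n$ and $n+1$ to $-\beta$. For $j=2,\ldots,n-1$, by induction, column $j$ has step $-\beta^{1-j}$ and brings rows $1,\ldots,j$ to $-\beta^{1-j}$. The vector is now $(0,\ldots,0,-\beta,-\beta)-\beta^{2-n}\one$. Column $n$ then has step $-1$, which gives
\[
p(w)=w-\beta^{2-n}\one .
\]
Take the offsets $b=(\epsilon/\xi)w$ and start at $x=0$. Then $e=\epsilon$ after every cycle, and each cycle lowers all values by $\sigma=\epsilon\beta^{2-n}/\xi\le\frac43\epsilon\beta^{-n}$.

Now add the constant function $-\Delta$ and the $2n$ functions $\pm\kappa x_j-M$. This ensures \eqref{eq:rint} and $r=n$. The ratio is $\kappa$, since the negative entries equal $-\kappa$ and the positive ones are $1$, $\kappa$ or $\kappa^2$. For large $M$, the last $2n$ functions stay below $-\Delta$ and affect no step during the first $\lceil\Delta/\sigma\rceil$ cycles. After these cycles the objective equals $-\Delta$, so $\min f=-\Delta$. As long as $k\sigma\le\Delta-\epsilon$, we have $\max p^k(y)=-k\sigma$ and $\mu(p^k(y))=-k\sigma-\epsilon$.
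\end{proof}

\section{Linear Convergence}

In Theorem~\ref{th:lower} the function depends on $\epsilon$. We now fix $f$ and ask when the rate is linear. For a non-empty consistent set $I$, let $A_I$ consist of the rows of $A$ in $I$, and let
\[
f_I(x)=\max(A_Ix).
\]
The algorithm applies to $f_I$ as well. We denote its cycle map by $p_I$, and the associated functions on $\R^I$ by $\mu_I$, $e_I$, $v_I$, $g_I$.

\begin{definition}
A set $I$ is {\em critical\/} for $f$ if it is consistent and $I=\argmax(Ax+b)$ for some $x$. A critical set is {\em divergent\/} if the algorithm applied to $f_I$ drives the objective to $-\infty$ from some initial point.
\end{definition}

If $I=\argmax(Ax+b)$, then $f_I$ is the directional derivative of $f$ at $x$.

\begin{example}
\label{ex:unstable}
The function
\[
f(x_1,x_2)=\max\{\,x_1-5x_2,\ x_2-5x_1,\ -x_1-x_2,\ x_1+x_2-2\,\}
\]
satisfies \eqref{eq:rint}, with $\lambda=(1,1,1,5)$. The origin is a fixed point and its active set $I=\{1,2,3\}$ is critical. On $f_I$, from a point with $x_2>0$, the two iterations read $x_1\gets2x_2$ and $x_2\gets2x_1$. So $I$ is divergent. The same formulas hold for $f$ near the origin, hence $p$ is not nonexpansive in any norm.
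\end{example}

Divergent sets are the only obstacle to a uniform linear rate.

\begin{theorem}
\label{th:dichotomy}
Let $f$ be bounded from below.
\begin{itemize}
\item[(a)] If no critical set is divergent, then for every $z\in\R$ there are $C>0$ and $0<\rho<1$ such that
\[
e(p^k(y))\le C\rho^k \quad\text{and}\quad \max p^k(y)-v(y)\le C\rho^k
\qquad\text{for all } y\in Y_z,\ k\ge0 .
\]
\item[(b)] Otherwise there is $\bar y\in Y$ such that, for every neighborhood $U$ of $\bar y$ in $Y$, there is $c>0$ with
\[
\sup_{y\in U}e(p^k(y))\ge\frac ck \quad\text{and}\quad
\sup_{y\in U}\bigl(\max p^k(y)-v(y)\bigr)\ge c
\qquad\text{for all } k\ge1 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

Case (a) occurs iff $v$ is continuous on $Y$. One direction holds because uniform limits of continuous functions are continuous, and the other is Dini's theorem. Note that (b) concerns the worst initial point for each $k$; an individual run may still converge linearly. The constants in (a) come from a compactness argument and are not explicit, and we have no general procedure to decide which case occurs. However, case (a) covers every function on which the algorithm is guaranteed to be optimal.

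\begin{theorem}
\label{th:exact}
Let $f$ be bounded from below. The following are equivalent:
\begin{itemize}
\item[(a)] Every $y\in Y$ with $e(y)=0$ satisfies $\max y=\min f$.
\item[(b)] For every $y\in Y$, $\max p^k(y)$ converges to $\min f$.
\item[(c)] For every $z$ there are $C>0$ and $0<\rho<1$ such that $\max p^k(y)-\min f\le C\rho^k$ for all $y\in Y_z$ and $k\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\begin{example}
Consider a pairwise max-sum problem with finite weights on a connected graph. Max-sum diffusion is the unique rule applied to the maximum of all reparameterized weights \cite[\S3.1]{Voracek24}. Here $e(y)=0$ says that the maximal weights have a non-empty arc consistency closure. If the graph is a tree or the weights are supermodular, some labeling then uses only maximal weights \cite{Werner07}. The rows of $A$ used by this labeling sum to zero, so $0\in\partial f(x)$. By Theorem~\ref{th:exact}, on each such instance diffusion comes within $\epsilon$ of the optimal value in $O(\log(1/\epsilon))$ cycles.
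\end{example}

\subsection{Convergence of the Iterates}

Under \eqref{eq:rint}, the limit $p^\infty(y)=\lim_kp^k(y)$ exists and is a fixed point, by \cite{Voracek24} or by Proposition~\ref{th:length}. For the iterates, too, continuity of the limit already forces a linear rate.

\begin{theorem}
\label{th:iterates}
Let \eqref{eq:rint} hold. The map $p^\infty$ is continuous on $Y$ iff for every $z$ there are $C>0$ and $0<\rho<1$ such that $\|p^k(y)-p^\infty(y)\|\le C\rho^k$ for all $y\in Y_z$ and $k\ge0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

In particular, the iterates converge linearly whenever $Y$ contains only one fixed point.

\appendix

\section{Proofs of Theorem~\ref{th:sum} and Proposition~\ref{th:length}}
\label{app:sum}

\subsection{Properties of One Iteration}

For an iteration $y'=p_j(y)=y+sa^j$, we denote
\[
\phi=\phi_j(y),\qquad \phi'=\phi_j(y'),\qquad \delta=\phi-\phi',\qquad
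\ell(z)=\max\{z,\min\{z+\kappa\delta,\phi'\}\}.
\]
The function $\ell$ is non-decreasing. We split the iteration into two halves by inserting the componentwise minimum $\check y=\min\{y,y'\}$. Values only fall from $y$ to $\check y$, and only rise from $\check y$ to $y'$. We call $y,\check y,y'$ {\em states\/}.

\begin{proposition}
\label{th:step}
We have $a_{\min}|s|\le\delta$ and $\phi_j(\check y)=\phi'$. For every $i$ we have $a_{ij}s\le\kappa\delta$ and $y'_i\le\ell(\check y_i)$.
\end{proposition}

\begin{proof}
Assume $s\ne0$, the other case being trivial. As $y'$ is balanced in column $j$, some row $i^*$ has $a_{i^*j}s<0$ and $y'_{i^*}=\phi'$. Then $|a_{i^*j}s|=y_{i^*}-\phi'\le\delta$ and $\check y_{i^*}=\phi'$, which gives the first two claims. If $a_{ij}s\le0$, then $y'_i=\check y_i$. If $a_{ij}s>0$, then $a_{ij}s\le\kappa|a_{i^*j}s|\le\kappa\delta$, and so $y'_i\le\min\{\check y_i+\kappa\delta,\phi'\}$.
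\end{proof}

Triangular rank is monotone under inclusion. Moreover,
\begin{equation}
I\subseteq I',\quad J(I)\ne J(I') \quad\Longrightarrow\quad r(I)<r(I'),
\label{eq:rank}
\end{equation}
because a row of $I'$ that is non-zero outside $J(I)$ can be appended to any sequence from $I$. For $t\in[r]$ define the threshold
\[
\theta_t(y)=\max_{I\mid r(I)\ge t}\ \min_{i\in I}y_i ,
\qquad\text{so that}\qquad \theta_t(y)\ge z\iff r(I(y,z))\ge t .
\]

Suppose that real numbers $\tau,\check\tau,\tau'$, called {\em floors\/}, are attached to the states $y,\check y,y'$. The floors are {\em admissible\/} if $\check\tau\le\tau$ and $\check\tau\le\tau'\le\ell(\check\tau)$. A maximum of minima of components is monotone and commutes with $\ell$. So by Proposition~\ref{th:step}, the floors $\mu(y),\mu(\check y),\mu(y')$ are admissible, and $\theta_t(y')\le\ell(\theta_t(\check y))$.

The {\em levels\/} of the state $y$ are
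\[
\Theta_t=\max\{\theta_t(y),\tau\}\quad(t\in[r]), \qquad \Theta_{r+1}=\tau .
\]
The levels $\check\Theta_t$ and $\Theta'_t$ of the other two states are defined in the same way. For admissible floors, level $t$ first falls by $d_t^-=\Theta_t-\check\Theta_t\ge0$ and then rises by $d_t^+=\Theta'_t-\check\Theta_t\ge0$. The next proposition says that a level can rise only at the expense of the levels above it.

\begin{proposition}
\label{th:levels}
Let the floors be admissible.
\begin{itemize}
\item[(a)] If $\check\tau\le\phi'$, then $\delta\le d_1^-+\cdots+d_r^-$.
\item[(b)] For every $t\in[r+1]$ we have $d_t^+\le\kappa(d_1^-+\cdots+d_{t-1}^-)$.
\end{itemize}
\end{proposition}

\begin{proof}
We have $\Theta'_t\le\ell(\check\Theta_t)$. Thus $d_t^+\le\kappa\delta$ always, and $d_t^+=0$ if $\check\Theta_t\ge\phi'$. If $\check\tau>\phi'$, no level rises and we are done.

Let $\check\tau\le\phi'$ and put $t_0=r(I(\check y,\phi'))$. For $t\le t_0$ we have $\check\Theta_t=\theta_t(\check y)\ge\phi'$, so $d_t^+=0$. Take any $z\in(\phi',\phi]$. The set $I(\check y,z)$ is contained in both $I(y,z)$ and $I(\check y,\phi')$. Each of these two sets has a row that is non-zero in column $j$, while $I(\check y,z)$ has none. By \eqref{eq:rank}, the number $t=r(I(\check y,z))+1$ satisfies $t\le t_0$ and $\theta_t(\check y)<z\le\theta_t(y)$. Hence the intervals $(\check\Theta_t,\Theta_t]$ with $t\le t_0$ cover $(\phi',\phi]$, and
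\[
\delta\le d_1^-+\cdots+d_{t_0}^- .
\]
This proves (a). It proves (b) as well, since only levels $t>t_0$ rise, each by at most $\kappa\delta$.
\end{proof}

\subsection{Summation}

Consider a finite sequence of iterations with a floor attached to each state, admissibly in each iteration. Let $D_t^\pm$ be the sum of $d_t^\pm$ over the sequence, and put
\[
S^-=D_1^-+\cdots+D_r^-, \qquad S^+=D_1^++\cdots+D_r^+ .
\]

\begin{proposition}
\label{th:total}
Let $R\ge0$, and suppose that each level $t\in[r]$ ends at most $R$ below its initial value. Then both $S^-$ and $S^+$ are at most $R(B-1)/\kappa$.
\end{proposition}

\begin{proof}
By Proposition~\ref{th:levels}(b), $D_t^-\le R+D_t^+\le R+\kappa(D_1^-+\cdots+D_{t-1}^-)$. By induction on $t$, the right-hand side is at most $R(1+\kappa)^{t-1}$. This bounds both $D_t^-$ and $D_t^+$. Now sum over $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{th:length}]
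Use a constant floor lying below all components of all states. Each $\theta_t$ is $1$-Lipschitz, so Proposition~\ref{th:total} applies with $R=\|y-w\|$. By Propositions~\ref{th:step} and~\ref{th:levels}(a), $a_{\min}(|s_1|+\cdots+|s_N|)\le S^-\le BR$.
\end{proof}

\begin{proposition}
\label{th:cycle}
Consider one cycle starting at $y$, with $\mu$ as the floor of every state. Then $e(y)\le(1+\kappa)S^-+S^+$.
\end{proposition}

\begin{proof}
Take any $z$ with $\mu(y)+\kappa S^-<z\le\max y$. By Proposition~\ref{th:levels}(b) with $t=r+1$, the floor stays below $z$ during the cycle. We claim that $J(I(w,z))$ is not the same for all states $w$ of the cycle.

Suppose it always equals $J$. Let $I$ be the union of the sets $I(w,z)$ over all states. Then $I\ne\emptyset$ and $J(I)=J$. An iteration on a column $j\in J$ ends with $\phi'\ge z$, and $\phi'$ is attained by rows of both signs. So $I$ is consistent. The rows in $I$ are changed only by such iterations, and Proposition~\ref{th:levels}(a) applies to each of them. Hence each row in $I$ rises by at most $\kappa S^-$ in total. It follows that $y_i\ge z-\kappa S^->\mu(y)$ for all $i\in I$, contradicting \eqref{eq:e}.

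So $J(I(w,z))$ differs for some two consecutive states. These states are comparable componentwise. By \eqref{eq:rank}, some $\theta_t$ is below $z$ in one of them and at least $z$ in the other. As the floor is below $z$, the same is true of level $t$. Thus the intervals traversed by levels $1,\ldots,r$ cover $(\mu(y)+\kappa S^-,\max y]$, which gives $e(y)-\kappa S^-\le S^-+S^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sum}]
Assume $g(y)<\infty$ and write $y^k=p^k(y)$. Sum Proposition~\ref{th:cycle} over the first $N$ cycles, and apply Proposition~\ref{th:total} with $R=\max y-\mu(y^N)$. As $(2+\kappa)/\kappa\le3$, we get
\begin{equation}
\sum_{k<N}e(y^k)\le3B\bigl(\max y-\mu(y^N)\bigr)\le3B\bigl(g(y)+e(y^N)\bigr).
\label{eq:finite}
\end{equation}
It remains to show that $e(y^N)\to0$. Append to $A$ a zero row with the value $v(y)-1$. This changes neither the steps nor $\kappa$ and $r$, and it replaces $\mu$ by $\max\{\mu,v(y)-1\}$. For the extended matrix, the first inequality in \eqref{eq:finite} gives $\sum_{k<N}\min\{e(y^k),1\}\le3B(g(y)+1)$ for all $N$. So $e(y^N)\to0$.
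\end{proof}

\section{Proofs of Theorems~\ref{th:dichotomy}, \ref{th:exact} and~\ref{th:iterates}}
\label{app:linear}

The propositions of this appendix do not assume that $f$ is bounded from below, so they apply to the functions $f_I$ too.

\subsection{Locality}

The first proposition is a quantitative form of the observation from \cite{Werner17} that the algorithm enforces consistency of the active set.

\begin{proposition}
\label{th:enforce}
Let $I=\cons\argmax y\ne\emptyset$. Let $h>0$ and $y_i\le\max y-h$ for all $i\notin\argmax y$. Then for every $k\ge r$, the components of $p^k(y)$ equal $\max y$ on $I$ and are at most $\max y-h/B$ outside $I$. In particular, $e(y)=0$ implies $g(y)=0$.
\end{proposition}

\begin{proof}
Let $T\supseteq I$ be the current set of rows with value $\max y$, and let the other rows be at least $h'$ lower. Consider an iteration on column $j$. If $T$ has both signs in this column, nothing changes. If $j\notin J(T)$, then $T$ and the bound $h'$ persist.

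Otherwise $T$ has exactly one sign in column $j$. Proposition~\ref{th:step}, applied to the rows of the other sign, gives $\max y-\delta=\phi'\le\max y-h'+\kappa\delta$. So $\delta\ge h'/(1+\kappa)$. Thus $T$ loses exactly its rows with $a_{ij}\ne0$, and we may replace $h'$ by $h'/(1+\kappa)$. None of the lost rows is in $I$, because $I$ is consistent.

By \eqref{eq:rank}, the last case occurs at most $r$ times. It occurs in every cycle that starts with $T\ne I$, since such a set $T$ is not consistent.
\end{proof}

Next we show that rows far below the maximum never influence values close to the initial maximum, however long the algorithm runs. Say that $y$ and $\tilde y$ {\em agree above\/} $\tau$ if $\max\{y_i,\tau\}=\max\{\tilde y_i,\tau\}$ for all $i$. They then agree above every greater number too.

\begin{proposition}
\label{th:agree}
Let $h>0$ and let $y,\tilde y\in\R^m$ agree above $\max y-h$. Then $p^k(y)$ and $p^k(\tilde y)$ agree above $\max y-h/B$ for every $k$.
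\end{proposition}

\begin{proof}
We maintain a floor $\tau$ above which the two runs agree, initially $\tau=\max y-h$. With this floor, both runs have the same levels. Let
\[
\Psi=\sum_{t=1}^{r+1}\lambda_t\Theta_t, \qquad\text{where}\quad
\lambda_t=\kappa(1+\kappa)^{-t}\ \ (t\in[r]), \quad \lambda_{r+1}=1/B .
\]
The weights sum to $1$ and satisfy $\kappa(\lambda_{t+1}+\cdots+\lambda_{r+1})=\lambda_t$ for $t\in[r]$. So by Proposition~\ref{th:levels}(b), an iteration with admissible floors does not increase $\Psi$.

Consider an iteration on column $j$. Name the two current vectors $w$ and $\tilde w$ so that $\phi_j(p_j(w))\ge\phi_j(p_j(\tilde w))$. Let $s,\delta,\phi',\ell$ refer to the iteration from $w$, and take the admissible floors $\check\tau=\tau$ and $\tau'=\ell(\tau)$. We check that $p_j(w)$ and $p_j(\tilde w)$ agree above $\tau'$.
\begin{itemize}
\item Let $\phi'\le\tau+\kappa\delta$, so that $\tau'=\max\{\tau,\phi'\}$. In both runs, the rows with $a_{ij}\ne0$ end at most at $\tau'$, and the other rows do not change.
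\item Let $\phi'>\tau+\kappa\delta=\tau'$. As $a_{ij}s\le\kappa\delta$ for all $i$, the vectors $w+sa^j$ and $\tilde w+sa^j$ agree above $\tau'$. The first has $\alpha_j^+=\alpha_j^-=\phi'>\tau'$, hence so has the second. Therefore $p_j(\tilde w)=\tilde w+sa^j$.
\end{itemize}
Thus the common value of $\Psi$ never increases. Initially $\Psi\le\max y-h/B$, and $\tau\le\Psi$ at all times.
\end{proof}

\begin{proposition}
\label{th:local}
Let $I\ne\emptyset$ be consistent, $h>0$, and $y_i\le\max y-h$ for all $i\notin I$. Put $\zeta=\max y-h/B$. Then for every $k$, the components of $p^k(y)$ outside $I$ are at most $\zeta$, and $p^k(y)_I$ agrees with $p_I^k(y_I)$ above $\zeta$.
\end{proposition}

\begin{proof}
Fix $k$. Let $\tilde y$ equal $y$ on $I$ and $-M$ elsewhere. We claim that for large $M$, during $k$ cycles from $\tilde y$, the rows in $I$ follow the algorithm for $A_I$ and the other rows stay below $-M$ plus a constant independent of $M$. This follows by induction over the iterations. If $j\notin J(I)$, the iteration leaves the rows in $I$ unchanged and does not increase the maximum of the others. If $j\in J(I)$, the step for $A_I$ does not depend on $M$, and for large $M$ it also balances column $j$ of $A$. Now apply Proposition~\ref{th:agree} to $y$ and $\tilde y$.
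\end{proof}

\subsection{Error Bounds}

Let $\gap y$ be the least positive difference between two components of $y$, or $\infty$ if there is none. We first show that near ties can be turned into exact ties by a move that is small compared with the resulting gap.

\begin{proposition}
\label{th:round}
For every $\Lambda>0$ there are $\epsilon_0>0$ and $H\ge1$ with the following property. For all $y\in Y$ and $0<\epsilon\le\epsilon_0$ there are $\bar y\in Y$ and $0<\eta\le H\epsilon$ such that $\|y-\bar y\|\le\eta$, $\gap\bar y>\Lambda\eta$, and
\begin{equation}
y_i\le y_{i'}+\epsilon\quad\Longrightarrow\quad\bar y_i\le\bar y_{i'} .
\label{eq:order}
\end{equation}
In particular, if $e(y)\le\epsilon$ then $e(\bar y)=0$.
\end{proposition}

\begin{proof}
For a set $E$ of pairs of rows, consider the affine map $y\mapsto(y_i-y_{i'})_{(i,i')\in E}$ on $Y$. If its image misses $0$, the image has a positive distance from $0$. Otherwise, the distance of $y$ from the zero set of the map is at most a constant times the norm of the image of $y$. There are finitely many sets $E$, so there are $\epsilon_1>0$ and $H_0\ge1$ that serve for all of them: if $y\in Y$ and $|y_i-y_{i'}|\le\omega\le\epsilon_1$ on $E$, then some $\bar y\in Y$ has $\bar y_i=\bar y_{i'}$ on $E$ and $\|y-\bar y\|\le H_0\omega$.

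Put $G=(\Lambda+2)H_0$, $\epsilon_0=\epsilon_1G^{-m^2}$ and $H=H_0G^{m^2}$. By the pigeonhole principle, for some $\omega\in\{\epsilon,G\epsilon,\ldots,G^{m^2}\epsilon\}$ no difference $|y_i-y_{i'}|$ lies in $(\omega,G\omega]$. Let $E$ consist of the pairs with difference at most $\omega$, take the corresponding $\bar y$, and put $\eta=H_0\omega$. Pairs in $E$ are tied in $\bar y$. Any other pair differs by more than $(\Lambda+2)\eta$ in $y$, so in $\bar y$ it keeps its order and differs by more than $\Lambda\eta$. This proves the bound on the gap and \eqref{eq:order}. Finally, \eqref{eq:order} gives $I(y,\max y-\epsilon)\subseteq\argmax\bar y$.
\end{proof}

For a critical set $I$, let $W_I=\{\,A_Ix+c\one\mid x\in\R^n,\ c\in\R\,\}$. This space is invariant under $p_I$. It contains $y_I$ for every $y\in Y$, because some point of $Y$ is constant on $I$. By \eqref{eq:e} and \eqref{eq:hom}, the functions $e_I$, $g_I$ and $\osc$ are positively homogeneous and unchanged by adding $c\one$. In particular, $I$ is divergent iff $g_I(u)=\infty$ for some $u\in W_I$.

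We call a critical set $I$ {\em stable\/} if there is $M>0$ such that $g_I(u)\le M\osc u$ for all $u\in W_I$. This property depends only on $A_I$. A stable set is not divergent.

\begin{proposition}
\label{th:error}
There are $\epsilon_0>0$ and $L\ge1$ with the following property. For every $y\in Y$ with $e(y)\le\epsilon_0$ there is a critical set $I\subseteq I(y,\max y-Le(y))$ such that, if $I$ is stable, then $g(y)\le Le(y)$.
\end{proposition}

\begin{proof}
Let $M$ be a constant that serves for all stable sets, and let $Q$ be a Lipschitz constant of $p^r$. Choose $\Lambda$ with $(\Lambda/B-2Q)/B>2MQ$, and take $\epsilon_0$ and $H$ from Proposition~\ref{th:round}.

If $e(y)=0$, take $I=\cons\argmax y$ and use Proposition~\ref{th:enforce}. Otherwise apply Proposition~\ref{th:round} with $\epsilon=e(y)$. The set $I=\cons\argmax\bar y$ is non-empty and contained in $I(y,\max y-2\eta)$. By Proposition~\ref{th:enforce}, $p^r(\bar y)$ equals $\max\bar y$ on $I$ and is at least $\Lambda\eta/B$ lower elsewhere. So $I$ is critical. The vector $w=p^r(y)$ is within $Q\eta$ of $p^r(\bar y)$. With $h=(\Lambda/B-2Q)\eta$, this gives
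\[
\max w\ge\max y-(Q+1)\eta,\qquad \osc w_I\le2Q\eta,\qquad w_i\le\max w-h\quad(i\notin I).
\]
If $I$ is stable, then $\max p_I^k(w_I)\ge\max w-2MQ\eta>\max w-h/B$ for all $k$. By Proposition~\ref{th:local}, $\max p^k(w)=\max p_I^k(w_I)$. Hence $g(y)\le(Q+1+2MQ)\eta$, and $L=(Q+2+2MQ)H$ has the required properties.
\end{proof}

\begin{proposition}
\label{th:minimal}
Let $I$ be minimal under inclusion among the critical sets that are not stable.
\begin{itemize}
\item[(a)] There is $\gamma>0$ such that every $u\in W_I$ with $e_I(u)<\gamma\osc u$ satisfies $g_I(u)\le\osc u$.
\item[(b)] The set $I$ is divergent.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $I=\argmax\bar y$ with $\bar y\in Y$. For each $x$ and small $t>0$ we have $\argmax(\bar y+tAx)=\argmax(A_Ix)$. So every critical set of $f_I$ is critical for $f$. Take $\epsilon_0$ and $L$ from Proposition~\ref{th:error} applied to $f_I$, and put $\gamma=1/L$. After shifting and scaling $u$, we may assume that $u=A_Ix$ and $e_I(u)\le\epsilon_0$. As $Le_I(u)<\osc u$, the critical set given by that proposition is a proper subset of $I$, hence stable. Therefore $g_I(u)\le Le_I(u)\le\osc u$.

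(b) Suppose $g_I$ is finite on $W_I$. The set $\Sigma=\{\,u\in W_I\mid\max u=0,\ \osc u\le1\,\}$ is compact. By Theorem~\ref{th:sum}, it is covered by the open sets $\{\,u\mid e_I(p_I^k(u))<\gamma/2\,\}$, $k\ge0$. So there is $N$ such that each $u\in\Sigma$ has an iterate $u'=p_I^k(u)$ with $k\le N$ and $e_I(u')<\gamma/2$. By continuity, there is $M_0>0$ independent of $u$ such that
\[
\max u-\max u'+\osc u'\le M_0 .
\]
Let $G_T<\infty$ be the greatest decrease of the objective in $T$ cycles from a point of $\Sigma$. If $\osc u'\ge1/2$, then by (a), $T$ cycles from $u'$ decrease the objective by at most $\osc u'$. If $\osc u'<1/2$, then by \eqref{eq:hom} they decrease it by at most $G_T/2$. The decrease from $u$ in $T$ cycles is at most that in $k+T$ cycles, so $G_T\le M_0+G_T/2$. Thus $G_T\le2M_0$ for all $T$, and $g_I\le2M_0$ on $\Sigma$. By homogeneity $I$ is stable, a contradiction.
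\end{proof}

\subsection{Convergence}

We use the following elementary fact. For numbers $c_k\ge0$ and $K>1$,
\begin{equation}
\sum_{l\ge k}c_l\le Kc_k\ \text{ for all } k
\quad\Longrightarrow\quad
c_k\le K(1-1/K)^kc_0\ \text{ for all } k .
\label{eq:geom}
\end{equation}
Indeed, each tail sum is at most $1-1/K$ times the previous one.

\begin{proof}[Proof of Theorem~\ref{th:dichotomy}(a)]
By Proposition~\ref{th:minimal}(b), all critical sets are stable. By Proposition~\ref{th:error}, $g(y)\le Le(y)$ for all $y\in Y$ with $e(y)\le\epsilon_0$. On $Y_z$ we also have $g\le z-\min f$. So $g\le L'e$ on all of $Y_z$, where $L'=\max\{L,(z-\min f)/\epsilon_0\}$.

Let $y\in Y_z$ and $c_k=g(p^k(y))=\max p^k(y)-v(y)$. As $Y_z$ is invariant under $p$, Theorem~\ref{th:sum} gives
\[
\sum_{l\ge k}c_l\le L'\sum_{l\ge k}e(p^l(y))\le3BL'c_k .
\]
The claim follows from \eqref{eq:geom}, from $c_0\le z-\min f$, and from $e(p^k(y))\le3Bc_k$.
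\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dichotomy}(b)]
Some critical set is not stable. Take $I$ and $\gamma$ as in Proposition~\ref{th:minimal}. Choose $u^0\in W_I$ with $g_I(u^0)=\infty$, and put $u^l=p_I^l(u^0)$ and $o_l=\osc u^l$. Since $g_I(u^l)=\infty$, we have $o_l>0$ and $e_I(u^l)\ge\gamma o_l$. Let $Q$ be a Lipschitz constant of $p_I$. Constant vectors are fixed points, so $\max u^l-\max u^{l+1}\le Qo_l$. Hence $\sum_lo_l=\infty$.

Fix $k\ge1$. There is $l\ge k$ such that $o_l\ge\sigma/(2k)$, where $\sigma=o_{l-k}+\cdots+o_{l-1}$. Otherwise summation would give $\sum_{l=k}^To_l\le\frac12\sum_{l=0}^To_l$ for all $T\ge k$, and the series would converge. The vector $w=u^{l-k}/\sigma$ satisfies
\begin{equation}
\osc w\le1,\qquad \max p_I^k(w)\ge\max w-Q,\qquad e_I(p_I^k(w))\ge\frac\gamma{2k},\qquad v_I(w)=-\infty .
\label{eq:w}
\end{equation}

We now place a small copy of $w$ near a point of $Y$. Choose $\bar y\in Y$ with $\argmax\bar y=I$, and $h>0$ with $\bar y_i\le\max\bar y-2h$ for all $i\notin I$. The linear map $x\mapsto A_Ix$ is onto the quotient $W_I/\R\one$, on which $\osc$ is a norm. So there is $x$ with $A_Ix-w\in\R\one$ and $\|Ax\|\le H'$, where $H'$ does not depend on $k$. Choose $t>0$, also independent of $k$, such that
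\[
2tH'\le h,\qquad t(Q+\gamma)\le h/(2B),
\]
and $U$ contains all points of $Y$ within $tH'$ of $\bar y$. Let $y=\bar y+tAx\in U$. Then $y_I-tw\in\R\one$ and $y_i\le\max y-h$ for $i\notin I$. With $\zeta=\max y-h/B$, \eqref{eq:w} gives
\[
\max p_I^k(y_I)\ge\max y-tQ\ge\zeta+h/(2B)+t\gamma .
\]
By Proposition~\ref{th:local},
\[
\max p^k(y)=\max p_I^k(y_I),\qquad
\mu(p^k(y))\le\max\{\zeta,\mu_I(p_I^k(y_I))\},\qquad v(y)\le\zeta .
\]
Therefore $e(p^k(y))\ge t\gamma/(2k)$ and $\max p^k(y)-v(y)\ge h/(2B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Clearly (c) implies (b), and (b) implies (a) by Proposition~\ref{th:enforce}. Assume (a). Every critical set $I$ is the active set of a minimizer, so $f_I\ge0$ and $I$ is not divergent. By Theorem~\ref{th:dichotomy}(a), it remains to show that $v(y)=\min f$ for $y\in Y$. We have $e(p^k(y))\to0$. By Proposition~\ref{th:round}, the distance from $p^k(y)$ to the set $\{\,\bar y\in Y\mid e(\bar y)=0\,\}$ tends to zero. On this set the objective equals $\min f$.
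\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iterates}]
If the estimate holds, $p^\infty$ is a locally uniform limit of continuous maps, hence continuous. Conversely, let $p^\infty$ be continuous on $Y$. We may assume $A\ne0$. Let $\nu(y)$ be the maximum of $|\alpha_j^+(y)-\alpha_j^-(y)|$ over the non-zero columns. By Proposition~\ref{th:length}, the run from $y$ has length at most $K_1\|y-p^\infty(y)\|$, where $K_1=Ba_{\max}/a_{\min}$. Every column becomes balanced during a cycle, so $\nu(y)$ is at most twice the length of the first cycle. Hence
\begin{equation}
\sum_{k\ge0}\nu(p^k(y))\le2K_1\|y-p^\infty(y)\| .
\label{eq:nu}
\end{equation}

We claim that there is $M>0$ with the following property. If $\bar y\in Y$ is a fixed point, $\eta>0$ and $\gap\bar y>2M\eta$, then every run that starts in $Y$ within $\eta$ of $\bar y$ stays within $M\eta$ of $\bar y$.

Classify the fixed points in $Y$ by the ordering of their components, ties included, and choose a representative $\hat y$ of each of the finitely many classes. Let $\beta>0$ be less than half the gap of every representative. By continuity of $p^\infty$ and the length bound, there is $\beta'>0$ such that runs starting in $Y$ within $\beta'$ of a representative stay within $\beta$ of it. Put $M=\beta/\beta'$. For a fixed point $\bar y$ and $\|u\|<\frac12\gap\bar y$, we have
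\[
\alpha_j^\pm(\bar y+u)=\phi_j(\bar y)+\max\{\,u_i\mid\pm a_{ij}>0,\ \bar y_i=\phi_j(\bar y)\,\}.
\]
So whether $\bar y+u$ is balanced in column $j$ depends only on the class of $\bar y$ and the direction of $u$. Put $t=\eta/\beta'$ and write the initial point as $\bar y+tu^0$, where $\|u^0\|\le\beta'$. Let $\hat y$ represent the class of $\bar y$, and let $\hat y+u^l$ be the result of $l$ iterations from $\hat y+u^0\in Y$. Then $\|u^l\|\le\beta$ and $\|tu^l\|\le M\eta<\frac12\gap\bar y$. As the balancing step is unique, $\bar y+tu^l$ is the result of $l$ iterations from $\bar y+tu^0$. This proves the claim.

Take $\epsilon_0$ and $H$ from Proposition~\ref{th:round} with $\Lambda=2M$. For $y\in Y$ with $0<\nu(y)\le\epsilon_0$, apply that proposition with $\epsilon=\nu(y)$. By \eqref{eq:order}, rows attaining $\alpha_j^+(y)$ or $\alpha_j^-(y)$ attain $\phi_j(\bar y)$, so $\bar y$ is a fixed point. The claim gives
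\[
\|y-p^\infty(y)\|\le(M+1)H\nu(y).
\]
This also holds if $\nu(y)=0$. As $Y_z$ is bounded, it holds on all of $Y_z$ with a larger constant. Combining it with \eqref{eq:nu}, we can apply \eqref{eq:geom} to $c_k=\|p^k(y)-p^\infty(y)\|$, with $K$ and a bound on $c_0$ that do not depend on $y\in Y_z$.
\end{proof}

\end{document}
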